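\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}

\title{The Price of Day-Ahead Reservations in Electric Vehicle Charging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much welfare an electric vehicle (EV) charging station must give up to honor day-ahead reservations. In the two-period model of Su, Ju, Moura, and Sastry, incentive compatibility, reservation awareness, and budget balance rule out full efficiency. We determine, up to logarithmic factors, the best worst-case approximation of expected welfare that these properties allow. We take the day-ahead outcome as given and assume that valuations are independent across EVs, with finite means, but otherwise arbitrary. With a fixed number $N$ of ports and sessions of at most $L$ slots, the optimal ratio lies between constant multiples of $(L/\ln L)^{1/(2^N-1)}$ and $L^{1/(2^N-1)}$. It is $\Theta(L)$ for one port. A bounded ratio requires $\Omega(\ln L)$ ports, and $O(\ln L\ln\ln L)$ ports suffice. Our mechanisms are dominant-strategy truthful, individually rational, and never in deficit, and they need only the expected value of each reservation. They may pay an EV to release her reservation. Without such subsidies, no finite ratio is possible.
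\end{abstract}

\section{Introduction}

\subsection{Background}
A reservation lets an electric vehicle (EV) plan a trip, but it commits a charging port before valuations are known. Su, Ju, Moura, and Sastry \cite{su} model this with a day-ahead market followed by a real-time market in which sessions can change hands. The real-time market must be \emph{reservation-aware}: no EV may end up worse off than by keeping her reservation.

They prove that, in general, no mechanism is incentive-compatible, reservation-aware, budget-balanced, and efficient \cite[Prop.~2]{su}. They then drop efficiency and use posted prices. If the day-ahead allocation happens to be within $\epsilon$ of optimal, their mechanism is within $\epsilon+\delta$, where $\delta$ accounts for cancellations \cite[Prop.~6]{su}. Otherwise it has no guarantee. We ask how much efficiency can be guaranteed when the day-ahead allocation may be poor.

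\subsection{Mechanisms without Complementarities}
The closest positive result is due to Blumrosen and Dobzinski \cite{bd}. When agents own at most $t$ items each and have subadditive valuations, they obtain a truthful, budget-balanced $8H_t$-approximation, where $H_t$ is the harmonic number. Constant ratios are known for fractionally subadditive buyers facing single-item sellers \cite{cb,bk}. Under Bayesian incentives, recent work gives sharp constants for matching markets \cite{lqw} and for multidimensional two-sided markets with downward-closed feasibility constraints \cite{bcwwx}.

These results do not cover charging sessions, because an EV may need consecutive slots that belong to many others. Our lower bounds show that no constant ratio holds here. Interval demands are treated in \cite{cmt}, but there the operator owns all the capacity.

\subsection{Holdout and Cost Sharing}
Buying complements from many owners is the holdout problem \cite{mp}. Kominers and Weyl \cite{kw} ask when competition among owners can relieve it. In a charging station, the competitors for a slot are its $N$ holders, and we measure the worst-case effect of adding each one.

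The opposite problem arises when many EVs must jointly pay for one long reservation. This is a cost-sharing problem, for which logarithmic losses are known to be necessary \cite{dmrs} and sufficient \cite{do}.

\subsection{Proposed Mechanism}
Let $L$ be the maximum session length and let $\alpha=1/(2^N-1)$. For valuations that are independent across EVs and have finite means, we contribute the following. Proofs are in the Appendix.
\begin{enumerate}
\item We strengthen the impossibility result of \cite{su} to a polynomial loss. For fixed $N$, the worst-case ratio of optimal to achievable welfare is $\Omega((L/\ln L)^\alpha)$, even with Bayesian incentives and a budget balanced only in expectation.
\item For fixed $N$, we give a dominant-strategy mechanism with ratio $O(L^\alpha)$ after any day-ahead outcome. The optimal exponents for $1,2,3,\dots$ ports are therefore $1,\frac13,\frac17,\dots$. For one port, the optimal dominant-strategy ratio is $\Theta(L)$.
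\item We find the number of ports needed for a constant ratio, up to a factor $O(\ln\ln L)$.
\end{enumerate}

As in \cite{bd}, we first make offers to some holders and then auction their capacity to the other EVs. The auction is a variant of the potential mechanism of \cite{do}, which builds on \cite{bd,hm}. The new ingredients are offers that escalate after refusals, an order of offers that lets every holder also act as a buyer, and a hierarchy of reservations showing that the resulting exponent is optimal.

\begin{remark}
The operator in \cite{su} knows only the supports of the valuations. Ours knows one expected value per reservation. Some information of this kind is needed even for one seller and one buyer \cite{dfllr}.
\end{remark}

\section{System Model}

\subsection{Formal Definitions}
\emph{\textbf{Goods:}} There are $N$ ports and $T$ slots. A \emph{session} is a possibly empty interval of at most $L$ slots, where $L\le T$. The model of \cite{su} is the case $L=T$. An allocation $x=(x_i)_{i\in I}$ gives each EV in a finite set $I$ one session. It is \emph{feasible} if no slot is used more than $N$ times.

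A \emph{schedule} is a family of pairwise disjoint sessions. By greedy coloring of intervals, every feasible allocation splits into $N$ schedules.

\emph{\textbf{Consumers:}} EV $i$ has a private valuation $v_i\ge0$ on sessions, with $v_i(\emptyset)=0$. The $v_i$ are independent and have finite means. The values of one EV for different sessions may be arbitrarily related.

\emph{\textbf{Markets:}} The day-ahead market has produced a fixed feasible allocation $(J_i)_{i\in I}$ and payments $p_i(0)\ge0$. EV $i$ is a \emph{holder} of the slots in $J_i$, and a \emph{walk-in} if $J_i=\emptyset$. We write
\[
s_i=v_i(J_i),\qquad \mu_i=\E s_i,\qquad \mu=\textstyle\sum_i\mu_i .
\]
A real-time mechanism maps bids to a feasible allocation $x$ and total payments $p_i=p_i(0)+p_i(1)$. EV $i$ has utility $v_i(x_i)-p_i$. Under truthful bidding, let
\[
\SW=\E\sum_i v_i(x_i),\qquad \OPT=\E\max_{y\text{ feasible}}\sum_i v_i(y_i).
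\]

\subsection{Normative Properties}
We use the following properties from \cite{su}.
\begin{itemize}
\item \emph{Incentive compatibility (IC):} bidding $v_i$ is dominant in the real-time market.
\item \emph{Reservation awareness (RA):} a truthful EV has utility at least $s_i-p_i(0)$.
\item \emph{Individual rationality (IR):} a truthful EV has utility at least $0$.
\item \emph{Budget balance (BB):} $\sum_ip_i\ge0$.
\item \emph{No subsidy (NS):} $p_i\ge0$ for every $i$.
\end{itemize}

\begin{definition}
A mechanism is \emph{admissible} if it is a lottery over deterministic mechanisms that satisfy IC, RA, IR, and BB at every profile. It is \emph{weakly admissible} if truthful bidding is a Bayesian equilibrium, RA holds in expectation given the EV's own valuation, and BB holds in expectation.
\end{definition}

\begin{definition}
The \emph{price of reservations} is
\[
\rho(N,L)=\sup_{\text{instances}}\ \inf_{\text{admissible mechanisms}}\frac{\OPT}{\SW},
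\]
with $0/0=1$. An instance specifies $T$, the EVs, their distributions, and the day-ahead outcome.
\end{definition}

Fixing the best outcome of the lottery for each instance shows that $\rho$ is unchanged if mechanisms must be deterministic, as in \cite{su}. We omit NS for the following reason, which extends \cite[Example~2]{su}.

\begin{remark}\label{rem:ns}
RA and NS allow no finite ratio. Suppose $N$ holders paid nothing for slot $1$ and value it at $1$. A walk-in values it at $0$ or $B$ with equal probability, and other slots are worthless. RA and NS force every holder to keep the slot, so $\SW=N$ while $\OPT\ge B/2$.
\end{remark}

\subsection{Outline}
Our main result follows. Table~\ref{tab} summarizes it.

\begin{theorem}\label{thm}
Let $N\ge1$, $L\ge16$, and $\alpha=1/(2^N-1)$.
\begin{enumerate}
\item[(a)] We have
\begin{align*}
\rho(N,L)&\ge \frac{1}{360N^2}\Big(\frac{L}{\ln L}\Big)^{\alpha},\\
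\rho(N,L)&\le 96N^3(4L)^\alpha+8N(2+\ln L).
\end{align*}
\item[(b)] $\rho(1,L)\ge L$, and hence $\rho(1,L)=\Theta(L)$.
\item[(c)] $\rho(N,L)\ge \ln L/(10N)$. If $N\ge6\lceil\log_2\log_2(4NL)\rceil$, then, for an absolute constant $C$,
\[
\rho(N,L)\le C\Big(1+\frac{\ln L\,\ln\ln L}{N}\Big).
\]
\end{enumerate}
The upper bounds are attained by randomized mechanisms that use the distributions only through $(\mu_i)_{i\in I}$ and whose realized welfare is always at least $\sum_is_i$. The lower bounds hold with $T=L$. Those in (a) and (c) also hold for weakly admissible mechanisms.
\end{theorem}

In particular, if the day-ahead allocation is within $\epsilon$ of optimal, so is the final one. Parts (a) and (c) also give an estimate that is uniform in $N$.

\begin{corollary}\label{cor}
Let $\hat\rho=L^\alpha+(\ln L)/N$. There are absolute constants $c,C>0$ such that, for all $N\ge1$ and $L\ge16$,
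\[
\frac{c\,\hat\rho}{(\ln L)^\alpha(\ln\ln L)^2}\le\rho(N,L)\le C\hat\rho\,(\ln\ln L)^3 .
\]
\end{corollary}

Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:upper} gives the mechanisms.

\begin{table}[t]
\caption{Order of the optimal ratio under IC, RA, IR, and BB.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Setting & Lower bound & Upper bound\\ \hline
NS also required & $\infty$ & --\\ \hline
$N=1$ & $L$ & $L$\\ \hline
$N=2$ & $(L/\ln L)^{1/3}$ & $L^{1/3}$\\ \hline
$N$ fixed & $(L/\ln L)^{\alpha}$ & $L^{\alpha}$\\ \hline
$N\gg\ln\ln L$ & $1+(\ln L)/N$ & $1+(\ln L\ln\ln L)/N$\\ \hline
\end{tabular}
\end{table}

\section{Three Impossibility Results}\label{sec:lower}
The impossibility in \cite[Prop.~2]{su} reduces to bilateral trade \cite{ms}. Large losses come from trades among many EVs, and we describe three kinds.

Throughout this section, $T=L\ge16$. An EV \emph{needs $S$ at value $z$} if she values sessions containing $S$ at $z$ and all others at $0$. Each day-ahead outcome below is rationalizable, as \cite[Assumption~1]{su} requires: at some possible profile it is efficient and charges no EV more than her value.

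\subsection{Holdout}
The first instance nests short reservations inside long ones.

\begin{example}\label{ex:tree}
Let $\lambda=\lceil8\ln L\rceil$ and $r=\lfloor(L/\lambda)^\alpha\rfloor$, and suppose $r\ge2$. For $k=1,\dots,N$, put
\[
n_k=\lambda r^{2^k-1},\qquad \theta_k=r^{-2^{k-1}},\qquad h_k=\frac1{n_k\theta_k}.
\]
On port $k$, the first $n_N\le L$ slots are divided into $n_k$ equal reservations. Each of their holders needs her reservation. Her value is $h_k$ with probability $\theta_k$, in which case she is \emph{high}, and $0$ otherwise.

There are also $r$ walk-ins who need all of the first $n_N$ slots. Each has value $B=r/(4N)$ with probability $1/r$, and $0$ otherwise. The day-ahead payments are any numbers $p_i(0)\in[0,\mu_i]$.
\end{example}

\begin{proposition}\label{prop:tree}
In Example~\ref{ex:tree}, every weakly admissible mechanism has $\OPT/\SW\ge r/(20N^2)$. Moreover, the reservations maximize $\sum_i\E v_i(y_i)$ over fixed feasible allocations $y$.
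\end{proposition}

Thus the loss can occur even after a day-ahead Vickrey--Clarke--Groves (VCG) auction in which EVs bid their expected values.

\subsection{Holders Who Also Buy}
With one port, a holder can block any trade that needs her slot. Under dominant strategies, this limits the number of holders who can be given a chance to buy.

\begin{example}\label{ex:one}
Let $N=1$, and let EV $i\in\{1,\dots,L\}$ hold slot $i$ at no charge. An EV of type $(s,d)$ values the whole day at $s+d$, other sessions containing her slot at $s$, and the rest at $0$. Let $\varepsilon>0$ be small and $B=\varepsilon^{-2}$. Each EV has type $(1,B)$ with probability $\varepsilon$, types $(6B,2B)$ and $(0,5B)$ with probability $\varepsilon^2$ each, and type $(1,0)$ otherwise.
\end{example}

\begin{proposition}\label{prop:one}
In Example~\ref{ex:one}, $\OPT/\SW\ge L-o(1)$ as $\varepsilon\to0$, uniformly over admissible mechanisms.
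\end{proposition}

\subsection{Free Riding}
The last instance adapts the public-good arguments of \cite{mp,dmrs}.

\begin{example}\label{ex:public}
Each of $N$ holders has reserved the whole day at no charge and needs it at the known value $2L$. For each slot $t$, a walk-in needs $\{t\}$ at a value $z_t\in[1,\sqrt L]$, where $\Pr[z_t\ge z]=1/z$ on this range.
\end{example}

\begin{proposition}\label{prop:public}
In Example~\ref{ex:public}, every weakly admissible mechanism has $\OPT/\SW\ge\ln L/(10N)$.
\end{proposition}

\section{Posted-Option Mechanism}\label{sec:upper}

\subsection{Interpretation}
The operator asks holders for \emph{options} to buy back their reservations at posted prices. She exercises an option only if the buyers pay for it.

To see where the exponent comes from, take two ports. One has a single reservation of length $L$, and the other has $L$ one-slot reservations. Offer the long holder $R$ times her mean value. She refuses with probability at most $1/R$. In that event, offer each short holder $R^2$ times her mean value. The expected markup is still at most $R$, but a given slot now stays unavailable with probability at most $R^{-3}$. So $R\approx L^{1/3}$ frees all the slots with constant probability. Each further port squares the markup again.

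In general, reservations need not be nested, and any holder may be the most valuable buyer. The rules below handle both issues.

\subsection{A General Posted-Option Mechanism}
We give each unreserved unit of capacity to a dummy holder with a one-slot reservation and zero valuation. Every slot then has exactly $N$ holders. To lighten notation, we write $v_i$ and $s_i$ for the reported values too.

\emph{Step 1: Offers.} The operator visits each holder $j$ at most once and may offer her a price $\pi_j\ge0$. These choices depend only on public data, coin flips, and earlier answers. A holder who receives an offer \emph{signs} if $s_j\le\pi_j$ and refuses otherwise. All EVs who receive no offer are \emph{bidders}.

\emph{Step 2: Plans and pools.} A \emph{plan} $A$ gives nonempty sessions $A_i$ to a set $W(A)$ of bidders, its \emph{winners}. A winner can use her own reserved capacity, so her \emph{demand} is $A_i\setminus J_i$.

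A \emph{pool} $P$ consists of a set of slots $S_P$, an integer threshold $k_P\ge1$, and a set of signers, whose prices sum to $c_P$. Let $n_P(A)$ count the sets of $k_P$ winners whose demands have a common slot in $S_P$. The pool is \emph{active} if $n_P(A)>0$.

From the coins and answers of Step 1, the operator chooses finitely many pools and a family $\mathcal A$ of plans such that:
\begin{itemize}
\item $\mathcal A$ contains the empty plan and is closed under deleting winners;
\item for each $A\in\mathcal A$ and each slot $t$, the active pools together contain at least as many distinct holders of $t$ as there are demands containing $t$.
\end{itemize}

\emph{Step 3: Auction.} With $H_0=0$, define
\begin{align*}
\Phi(A)&=\sum_P\frac{c_P}{k_P}H_{n_P(A)},\\
G(A)&=\sum_{i\in W(A)}\big(v_i(A_i)-s_i\big)-\Phi(A).
\end{align*}
The operator selects a maximizer $A^*$ of $G$ over $\mathcal A$, breaking ties by a fixed order. Each winner $i$ exchanges $J_i$ for $A_i^*$ and pays
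\[
q_i=\max_{A\in\mathcal A:\,i\notin W(A)}G(A)-G(A^*)+v_i(A^*_i)-s_i .
\]
Each signer $j$ in an active pool gives up $J_j$ and has $q_j=-\pi_j$. Every other EV keeps her reservation and has $q_i=0$. Day-ahead payments are refunded, so $p_i=q_i$.

\begin{proposition}\label{prop:general}
Every posted-option mechanism is feasible and admissible. Its realized welfare is at least $\sum_is_i$, and at least
\begin{equation}\label{eq:plan}
\sum_{i\in W(A)}v_i(A_i)-\Phi(A)\quad\text{for every }A\in\mathcal A .
\end{equation}
\end{proposition}

\begin{remark}
The refund serves only to ensure IR when $p_i(0)$ may exceed $s_i$. If we set $p_i(1)=q_i$ instead, then IC, RA, BB, and all the welfare bounds still hold.
\end{remark}

\subsection{Few Ports}
Let $\mathcal A$ consist of the plans whose demands are pairwise disjoint and contain only slots that some signer holds. Each signer $j$ forms her own pool, with slots $J_j$ and threshold $1$. We use two rules for Step 1.

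\emph{Flat offers.} Independently, each holder $j$ is offered $2\mu_j$ with probability $1/2$. This is the rule of \cite{bd} with twice the mean in place of the median.

\emph{Escalating offers.} Let $R=(4L)^\alpha$. Say that holder $k$ is \emph{above} holder $j$ if $J_k\supsetneq J_j$, or if $J_k=J_j$ and $k<j$. Draw a uniformly random priority order on the holders and independent uniform variables $U_i\in[0,1]$, one for each EV. Repeat the following until all holders have been visited.
\begin{enumerate}
\item Among the unvisited holders with no unvisited holder above them, visit the one with the highest priority, say $j$.
\item Call a slot \emph{open} if none of its holders has signed yet. Let $d_j$ be the largest number of previously visited holders of an open slot of $J_j$, or $0$ if $J_j$ has no open slot. Put
\[
m_j=R^{2^{d_j}},\qquad \pi_j=2m_j\mu_j .
\]
\item If $U_j\le1/(2m_j)$, make no offer. Otherwise offer $\pi_j$.
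\end{enumerate}

\begin{proposition}\label{prop:few}
Let $\SW_{\rm f}$ and $\SW_{\rm e}$ be the expected welfare under flat and escalating offers. Then
\[
\OPT\le 8N(2+\ln L)\,\SW_{\rm f}+96N^3R\,\SW_{\rm e}.
\]
\end{proposition}

\subsection{Many Ports}
The preceding rules resell only one unit of each slot. With many ports we can resell a constant fraction of the capacity. Let $\kappa=\lceil\log_2\log_2(4NL)\rceil$, suppose $N\ge6\kappa$, and put $K=\lfloor N/(6\kappa)\rfloor$.

Split the reservations into $N$ schedules, each of which covers every slot once. Choose uniformly at random $K$ disjoint numbered \emph{groups} of $3\kappa$ schedules. Only holders in these groups receive offers.

Treat each group separately, visiting its holders by decreasing reservation length. A slot is \emph{open} while fewer than $\kappa$ of its holders in the group have signed. Let $d_j$ be the largest number of earlier refusals in the group at an open slot of $J_j$, or $0$ if $J_j$ has no open slot. Offer
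\[
\pi_j=m(d_j)\mu_j,\qquad m(d)=64^{2^{\max\{d-\kappa,0\}}}.
\]

Next, divide the day into \emph{windows} by cutting after the odd multiples of $L$ or after the even multiples, according to a fair coin. A window is \emph{usable} if each of its slots has at least $\kappa$ signers in every group. Let $\mathcal A$ consist of the plans in which every session lies in a usable window and no slot is in more than $\kappa K$ demands.

For each window $w$ and group $g$, form a pool with slots $w$, threshold $k_g=(g-1)\kappa+1$, and the signers of group $g$ whose reservations meet $w$. If a slot of $w$ is in $\ell$ demands, the first $\lceil\ell/\kappa\rceil$ pools of $w$ are active. So the conditions of Step 2 hold.

\begin{proposition}\label{prop:many}
If $L\ge16$ and $N\ge6\kappa$, this mechanism satisfies $\OPT\le C(1+\ln L\ln\ln L/N)\,\SW$ for an absolute constant $C$.
\end{proposition}

\section{Conclusions}
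For independent valuations and a fixed number $N$ of ports, honoring reservations costs a worst-case factor $L^{1/(2^N-1)+o(1)}$ in welfare. The factor is bounded once the number of ports is a large enough multiple of $\ln L\ln\ln L$.

We have not closed the gap of $(\ln L)^\alpha$ for fixed $N\ge2$, nor the powers of $\ln\ln L$ for growing $N$. As in \cite{su}, we have not treated computation or strategic day-ahead bidding. Our auction also collects real-time bids simultaneously, and it remains open what can be achieved when EVs arrive one at a time.

\begin{thebibliography}{99}
\bibitem{su} P.-Y. Su, Y. Ju, S. Moura, and S. Sastry, ``Two-stage mechanism design for electric vehicle charging with day-ahead reservations,'' arXiv:2509.00270, 2025.
\bibitem{bd} L. Blumrosen and S. Dobzinski, ``Reallocation mechanisms,'' in \emph{Proc. ACM EC}, 2014, arXiv:1404.6786.
\bibitem{cb} R. Colini-Baldeschi, P. Goldberg, B. de Keijzer, S. Leonardi, T. Roughgarden, and S. Turchetta, ``Approximately efficient two-sided combinatorial auctions,'' arXiv:1611.05342, 2016.
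\bibitem{bk} A. Braun and T. Kesselheim, ``Truthful mechanisms for two-sided markets via prophet inequalities,'' arXiv:2105.15032, 2021.
\bibitem{lqw} Z. Liu, Y. Qin, and Z. Wang, ``Sharp second-best welfare in bilateral and matching markets,'' arXiv:2609.37366, 2026.
\bibitem{bcwwx} D. Bergemann, Y. Cai, K. Wang, J. Wu, and R. Xu, ``Second-best trade is half efficient in multidimensional markets,'' arXiv:2611.14489, 2026.
\bibitem{cmt} S. Chawla, J. B. Miller, and Y. Teng, ``Pricing for online resource allocation: Intervals and paths,'' arXiv:1708.00043, 2017.
\bibitem{mp} G. J. Mailath and A. Postlewaite, ``Asymmetric information bargaining problems with many agents,'' \emph{Review of Economic Studies}, vol.~57, 1990.
\bibitem{kw} S. D. Kominers and E. G. Weyl, ``Holdout in the assembly of complements: A problem for market design,'' \emph{American Economic Review}, vol.~102, no.~3, 2012.
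\bibitem{dmrs} S. Dobzinski, A. Mehta, T. Roughgarden, and M. Sundararajan, ``Is Shapley cost sharing optimal?'' \emph{Games and Economic Behavior}, vol.~108, 2018.
\bibitem{do} S. Dobzinski and S. Ovadia, ``Combinatorial cost sharing,'' in \emph{Proc. ACM EC}, 2017, arXiv:1704.08480.
\bibitem{hm} S. Hart and A. Mas-Colell, ``Potential, value, and consistency,'' \emph{Econometrica}, vol.~57, 1989.
\bibitem{dfllr} P. D\"utting, F. Fusco, P. Lazos, S. Leonardi, and R. Reiffenh\"auser, ``Efficient two-sided markets with limited information,'' in \emph{Proc. ACM STOC}, 2021.
\bibitem{ms} R. B. Myerson and M. A. Satterthwaite, ``Efficient mechanisms for bilateral trading,'' \emph{Journal of Economic Theory}, vol.~29, 1983.
\bibitem{my} R. B. Myerson, ``Optimal auction design,'' \emph{Mathematics of Operations Research}, vol.~6, 1981.
\bibitem{fgl} M. Feldman, N. Gravin, and B. Lucier, ``Combinatorial auctions via posted prices,'' in \emph{Proc. ACM-SIAM SODA}, 2015.
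\end{thebibliography}

\appendix

\subsection{Proof of Proposition \ref{prop:tree}}
Call an EV \emph{served} if her session contains the slots she needs.

\emph{1) The day-ahead outcome.} A holder $j$ on port $k$ has $\mu_j=1/n_k=|J_j|/n_N$, so $\mu=N$. A fixed allocation that serves $\ell$ walk-ins leaves holders of total length at least $\ell n_N$ unserved. In expectation it loses at least $\ell$ and gains $\ell B/r\le\ell/4$. So the reservations maximize expected value. They are rationalized by the profile in which all holders are high and all walk-ins have value $0$.

\emph{2) Payments to holders.} Fix a holder $j$ on port $k$. Let $y$ be the probability that she is served when high. Let $p^{\rm h}$ and $p^0$ be her expected payments when high and when not. RA gives $h_ky-p^{\rm h}\ge h_k-p_j(0)$. The zero type could report being high, so $p^0\le p^{\rm h}$. Since $h_k/\theta_k=1/(n_k\theta_k^2)=r/\lambda$ on every port,
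\begin{align*}
\E p_j&\le p_j(0)-h_k(1-y)\\
&=p_j(0)-\frac r\lambda\Pr[j\text{ is high and unserved}].
\end{align*}

\emph{3) The budget.} Call one of the first $n_N$ slots \emph{blocked} if all its $N$ holders are high. Let $Y$ count the reservations on port $1$ that contain a blocked slot. Let $X\le N$ count the served walk-ins of value $B$.

Each blocked slot has at least $X$ unserved holders. The partitions on successive ports refine one another, so slots in different port-$1$ reservations have no holder in common. Hence at least $XY$ holders are high and unserved. By RA, the walk-ins pay at most $B\,\E X$ in expectation. Expected budget balance and $\sum_jp_j(0)\le N$ now give
\begin{equation}\label{eq:budget}
\E\big[X(rY/\lambda-B)\big]\le N .
\end{equation}

\emph{4) Blocked slots are common.} Condition on a given port-$1$ holder being high. Let $Z_k$ count the port-$k$ reservations inside hers whose slots have high holders on all of the ports $1,\dots,k$. A reservation on port $k$ contains $n_{k+1}/n_k=1/\theta_{k+1}$ reservations on port $k+1$. So $(Z_k)$ is a branching process with $Z_1=1$ whose offspring have mean $1$ and variance at most $1$. It follows that $\E Z_N=1$ and $\E Z_N^2\le N$. By Cauchy--Schwarz, $\Pr[Z_N>0]\ge1/N$.

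Thus $Y$ is binomial with mean at least $n_1\theta_1/N=\lambda/N$. Let $\mathcal F$ be the event $Y<\lambda/(2N)$. The Chernoff bound $\Pr[Y\le\E Y/2]\le e^{-\E Y/8}$ and the inequality $\alpha\le1/N$ give
\[
\Pr[\mathcal F]\le e^{-\lambda/(8N)}\le L^{-1/N}\le1/r .
\]

\emph{5) Welfare.} Outside $\mathcal F$ we have $rY/\lambda\ge2B$, so $rY/\lambda-B\ge B-2B\mathbf 1_{\mathcal F}$ everywhere. By \eqref{eq:budget},
\[
B\,\E X\le N+2BN/r=N+\tfrac12 .
\]
Therefore $\SW\le\mu+B\,\E X\le5N/2$. Some walk-in has value $B$ with probability $1-(1-1/r)^r\ge1/2$, so $\OPT\ge r/(8N)$. \qed

\subsection{Proof of Proposition \ref{prop:one}}
The reservations are efficient when all types are $(1,0)$, so they are rationalizable. It suffices to bound the welfare of a deterministic admissible mechanism.

Define the \emph{gain} of EV $i$ as her utility minus $s_i$, and the \emph{surplus} as welfare minus $\sum_is_i$. By RA and BB, gains are nonnegative and sum to at most the surplus. Say that $i$ \emph{wins} if she gets the whole day. The surplus is then $d_i-\sum_{j\ne i}s_j$. If nobody wins, it is at most $0$.

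Let $v^{(i)}$ be the profile in which $i$ has type $(1,B)$ and all others have type $(1,0)$. We claim that at most one $i$ wins at her profile $v^{(i)}$. Suppose that two EVs $i\ne k$ do. At $v^{(i)}$, EV $i$ pays at most $B$ by RA. We change the profile three times.
\begin{enumerate}
\item Give $i$ the type $(6B,2B)$. Reporting $(1,B)$ would give her a gain of at least $B$. By IC her gain is positive, and so is the surplus. This is possible only if $i$ wins. Then $k$ gets nothing and, by RA, receives at least $1$.
\item Next give $k$ the type $(0,5B)$. Reporting $(1,0)$ would give her a gain of at least $1$, so the surplus is again positive. Since $s_i=6B>5B$, the winner must still be $i$. By RA, she pays at most $2B$.
\item Finally give $i$ the type $(0,5B)$. She could report $(6B,2B)$, so her gain is at least $3B$.
\end{enumerate}
Exchanging $i$ and $k$ leads to the same final profile and shows that $k$ also gains at least $3B$ there. The surplus is at most $5B$, a contradiction.

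Now let $\varepsilon\to0$ with $L$ fixed. Each $v^{(i)}$ has probability $\varepsilon-O(\varepsilon^2)$. Its welfare is $B+1$ if $i$ wins and at most $L$ otherwise. The profile with all types $(1,0)$ has welfare at most $L$. The remaining profiles have total probability $O(\varepsilon^2)$ and welfare $O(B)$. Hence $\SW\le1/\varepsilon+O(1)$, while $\OPT\ge L/\varepsilon-O(1)$. \qed

\subsection{Proof of Proposition \ref{prop:public}}
The reservations are efficient when all $z_t=1$, so they are rationalizable. Put $M=\sqrt L$. Each $z_t$ has density $z^{-2}$ on $[1,M)$ and an atom of mass $1/M$ at $M$. Thus $\E z_t=1+\frac12\ln L$ and $\E z_t^2\le2M$.

Let $y_t(z)$ be the probability that walk-in $t$ is served when her value is $z$. By the envelope formula \cite{my} and RA, her expected utility at $z$ is at least $\int_1^zy_t(u)\,du$. Hence her expected payment is at most
\[
\E[z_ty_t(z_t)]-\int_1^M\frac{y_t(u)}{u}\,du=y_t(M).
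\]
Let $X$ indicate that some walk-in is served, and let $Z=M\cdot|\{t:z_t=M\}|$. The walk-ins pay at most $\sum_ty_t(M)\le\E[XZ]$ in expectation.

When $X=1$, some holder is unserved. By RA, the holders receive at least $2L\,\E X$ in expectation. Since $\E Z=L$ and $\operatorname{Var}Z\le L^{3/2}$, budget balance gives
\[
2L\,\E X\le\E[XZ]\le L\,\E X+L^{3/4}.
\]
So $\E X\le L^{-1/4}$. As $\operatorname{Var}\sum_tz_t\le2L^{3/2}$, the walk-ins' expected welfare is at most
\[
\E\Big[X\sum_tz_t\Big]\le L^{3/4}\big(1+\tfrac12\ln L\big)+\sqrt2\,L^{3/4}\le3L .
\]
The last step uses $\frac12\ln L\le2(L^{1/4}-1)$. Thus $\SW\le2NL+3L\le5NL$. Serving all the walk-ins shows that $\OPT\ge\frac12L\ln L$. \qed

\subsection{Proof of Proposition \ref{prop:general}}
Fix the coins. The load of a slot rises by at most the number of demands containing it. By Step 2, at least that many of its holders give it up. So the allocation is feasible.

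\emph{1) Incentives.} Whether an EV receives an offer, and at what price, does not depend on her bid.

If $j$ receives an offer, her bid matters only through her answer. Refusing gives utility $s_j$. Signing gives $\pi_j$ or $s_j$, depending only on the other bids. So answering truthfully is optimal and gives at least $s_j$.

If $i$ is a bidder, then $\mathcal A$ and $\Phi$ do not depend on her bid. Evaluate $G$ at her true valuation and the others' bids. Whatever she bids, her utility from the selected plan $A^*$ is
\[
s_i+G(A^*)-\max_{A\in\mathcal A:\,i\notin W(A)}G(A).
\]
This also holds when she loses, because $A^*$ then attains the maximum in the last term. Truthful bidding maximizes this expression and makes it at least $s_i$.

We have shown IC and
\begin{equation}\label{eq:ra}
v_i(x_i)-q_i\ge s_i
\end{equation}
for every truthful EV. This gives RA and IR.

\emph{2) Budget balance.} Let $A^*-i$ be $A^*$ with winner $i$ deleted. This plan is in $\mathcal A$, so
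\[
q_i\ge\Phi(A^*)-\Phi(A^*-i)\ge0 .
\]
Consider an active pool $P$, and let $n=n_P(A^*)$. Suppose winner $i$ belongs to $a_i$ of the $n$ counted sets. Then $\sum_ia_i=k_Pn$, and
\[
\sum_i(H_n-H_{n-a_i})\ge\sum_i\frac{a_i}n=k_P .
\]
So the winners pay at least the sum of $c_P$ over the active pools, which covers the payments to signers.

A dummy signer has price $0$ in all our rules. A dummy bidder has $q_i\ge0$, and $q_i\le0$ by \eqref{eq:ra}. So the dummies do not affect the budget.

\emph{3) Welfare.} Summing \eqref{eq:ra} and using $\sum_iq_i\ge0$ gives the first bound. For the second, the bidders alone have total value
\[
\sum_{i\text{ bidder}}s_i+G(A^*)+\Phi(A^*)\ge\sum_{i\text{ bidder}}s_i+G(A),
\]
which is at least \eqref{eq:plan}. \qed

\subsection{Resampling}
The optimal allocation is correlated with the answers in Step 1. We remove this correlation by resampling, a standard device in the analysis of posted prices (see, e.g., \cite{fgl}).

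\begin{lemma}\label{lem:resample}
Let $\tau$ consist of all coins and all answers in Step 1. There is a random profile $\tilde v$ that has the same law as $v$, is independent of $\tau$, and agrees with $v$ on the bidders.
\end{lemma}
\begin{proof}
Given the coins, the event that a particular list of answers occurs depends only on the valuations of the EVs asked in that list. So, conditional on $\tau$, the bidders' valuations keep their product law. Give every other EV a fresh independent valuation. The conditional law of the resulting profile is the law of $v$, whatever $\tau$ is.
\end{proof}

In the next two proofs, $(S_i)$ is an optimal allocation for $\tilde v$, split into $N$ schedules by a fixed rule. Its expected value under $\tilde v$ is $\OPT$. Conditioning on $\tilde v$ fixes the $S_i$ and does not change the law of $\tau$.

\subsection{Proof of Proposition \ref{prop:few}}
Call a nonempty session \emph{nested} if it is contained in some reservation, and \emph{spanning} otherwise. Write $\OPT=\OPT_{\rm n}+\OPT_{\rm s}$ for the contributions of the two kinds of sessions $S_i$. By Proposition~\ref{prop:general}, both rules have expected welfare at least $\mu$.

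\emph{1) Nested sessions.} Use flat offers. Given $\tilde v$, take the schedule whose nested sessions have the greatest total value. Keep a nested session $S_i$ of this schedule if $i$ is a bidder and every slot of $S_i\setminus J_i$ has a signer. The result is a plan $A\in\mathcal A$.

Suppose $S_i\subseteq J_j$. If $j=i$, the session is kept with probability $1/2$. Otherwise, $i$ is a bidder with probability at least $1/2$. Independently, $j$ signs with probability at least $1/4$, by Markov's inequality. So each nested session of the schedule is kept with probability at least $1/8$.

At most $L$ disjoint demands meet a reservation. Holder $j$ is offered $2\mu_j$ with probability $1/2$, so $\E\Phi(A)\le H_L\mu$. By \eqref{eq:plan}, $\SW_{\rm f}\ge\OPT_{\rm n}/(8N)-H_L\mu$. Hence
\begin{equation}\label{eq:nested}
\OPT_{\rm n}\le8N(2+\ln L)\,\SW_{\rm f}.
\end{equation}

The rest of the proof concerns escalating offers.

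\emph{2) The order of visits.} For an EV $j$, let $\Gamma(j)$ be the set of holders $k\ne j$ such that $J_k$ meets $J_j$ and $j$ is not above $k$. It has three properties.
\begin{itemize}
\item Each member holds an endpoint of $J_j$, since otherwise her reservation would lie strictly inside $J_j$. Thus $|\Gamma(j)|\le2N-2$.
\item Every holder visited before $j$ whose reservation meets $J_j$ is a member, since $j$ precedes everyone she is above.
\item Every holder above a member is a member, since ``above'' is transitive.
\end{itemize}

Call $j$ \emph{late} if all of $\Gamma(j)$ is visited before her. Walk-ins count as late. While some member of $\Gamma(j)$ is unvisited, the third property shows that some member is eligible to be visited. So a holder $j$ is late whenever she has the lowest priority in $\Gamma(j)\cup\{j\}$. Therefore
\begin{equation}\label{eq:late}
\Pr[j\text{ is late}]\ge1/(2N).
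\end{equation}

\emph{3) Coverage and prices.} Fix an EV $i$. In this step, probabilities are conditional on the order of visits and on $U_i$.

For a holder $k\ne i$, the pair $(U_k,v_k)$ is independent of the history before her visit. Given that history, she receives no offer with probability $1/(2m_k)$. By Markov's inequality, $s_k>2m_k\mu_k$ has probability at most $1/(2m_k)$. So she fails to sign with probability at most $1/m_k$.

If the first $a$ holders of a slot fail to sign, the next holder $k$ of that slot has $m_k\ge R^{2^a}$. Consequently, if $i$ is not among the first $d$ holders of a slot, the probability that none of them signs is at most
\begin{equation}\label{eq:open}
\prod_{a=0}^{d-1}R^{-2^a}=R^{1-2^d}.
\end{equation}
Taking $d=N$ gives
\begin{equation}\label{eq:cover}
\Pr[t\text{ has no signer}]\le1/(4L)\quad\text{for }t\notin J_i .
\end{equation}

Now let $j$ be a holder, possibly $i$ herself. Assume that $i$ is not an earlier holder whose reservation meets $J_j$. At most $2N-2$ earlier reservations meet $J_j$, and each does so in a prefix or a suffix of $J_j$. They cut $J_j$ into at most $2N-1$ pieces, on each of which the set of earlier holders is constant. Let $d(Q)$ be the size of this set on a piece $Q$. At the visit of $j$,
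\[
m_j\le R+\sum_QR^{2^{d(Q)}}\,\mathbf 1[\text{the slots of $Q$ are open}].
\]
By \eqref{eq:open}, each term of the sum has expectation at most $R$. So, under the assumption on $i$ and $j$,
\begin{equation}\label{eq:markup}
\E m_j\le2NR .
\end{equation}

\emph{4) Letting an EV bid.} Put $\eta=1/(16NR)$. Let $\mathcal E_i$ be the event that $i$ is late and $U_i\le\eta$. It is determined by the order and $U_i$, and \eqref{eq:late} gives $\eta/(2N)\le\Pr[\mathcal E_i]\le\eta$.

Fix a session $S$ and condition on $\mathcal E_i$. If $i$ is a holder, \eqref{eq:markup} with $j=i$ shows that $m_i\le8NR$ with probability at least $3/4$. In that case $U_i\le1/(2m_i)$, so she is a bidder. A walk-in is always a bidder. By \eqref{eq:cover}, all slots of $S\setminus J_i$ have signers with probability at least $3/4$.

Call $(i,S)$ \emph{good} if $\mathcal E_i$ occurs, $i$ is a bidder, and all slots of $S\setminus J_i$ have signers. We have shown that
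\begin{equation}\label{eq:good}
\Pr[(i,S)\text{ is good}]\ge\frac{\eta}{4N}=\frac1{64N^2R}.
\end{equation}

Next, let $j$ be a holder whose reservation meets $S\setminus J_i$. Then $J_j\not\subseteq J_i$, so $j\ne i$ and $i$ is not above $j$. Either $J_i$ misses $J_j$, or $j\in\Gamma(i)$ and $j$ precedes $i$ on $\mathcal E_i$. In both cases \eqref{eq:markup} applies on $\mathcal E_i$, and
\begin{equation}\label{eq:cost}
\E[\pi_j\mathbf 1_{\mathcal E_i}]\le\eta\cdot4NR\mu_j=\mu_j/4 .
\end{equation}

\emph{5) Spanning sessions.} Given $\tilde v$, take the schedule whose spanning sessions have the greatest total value, and let $I'$ be the set of their owners. Let $A\in\mathcal A$ consist of the good pairs $(i,S_i)$ with $i\in I'$. By \eqref{eq:good} and Lemma~\ref{lem:resample}, its expected value is at least $\OPT_{\rm s}/(64N^3R)$.

Since $H_n\le n$,
\[
\Phi(A)\le\sum_j\ \sum_{i\in I':\,J_j\cap(S_i\setminus J_i)\ne\emptyset}\pi_j\mathbf 1_{\mathcal E_i}.
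\]
A reservation that meets three disjoint sessions contains the middle one, which is then nested. So each inner sum has at most two terms, and \eqref{eq:cost} gives $\E\Phi(A)\le\mu/2$. By \eqref{eq:plan},
\[
\OPT_{\rm s}\le64N^3R\,(\SW_{\rm e}+\mu/2)\le96N^3R\,\SW_{\rm e}.
\]
Adding \eqref{eq:nested} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:many}}
Note that $N/12\le\kappa K\le N/6$.

\emph{1) Coverage and prices.} Condition on the groups and windows, and fix one group. Given the history, holder $j$ refuses with probability at most $1/m(d_j)$.

Fix a slot and a list of answers for its first $n$ holders in the group. Suppose the list has fewer than $\kappa$ signatures and $\kappa+a$ refusals, where $a\ge0$. The slot stays open along this list. So after $d$ refusals, its next holder faces a markup of at least $m(d)$. The list therefore has probability at most
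\begin{equation}\label{eq:list}
\prod_{d=0}^{\kappa+a-1}\frac1{m(d)}=64^{1-\kappa-2^a}=\frac{64^{1-\kappa}}{m(\kappa+a)}.
\end{equation}
For each $n\le3\kappa$ there are at most $8^\kappa$ lists.

A slot that ends with fewer than $\kappa$ signers has $n=3\kappa$ and $a\ge\kappa+1$. This has probability at most
\[
8^\kappa\,64^{1-\kappa-2^{\kappa+1}}\le2^{-2^\kappa}\le\frac1{4NL}.
\]
A window has at most $2L$ slots and there are $K\le N/6$ groups. So each window is usable with probability at least $11/12$.

An earlier reservation in the group is at least as long as $J_j$. If it meets $J_j$, it contains an endpoint of $J_j$. These reservations therefore cut $J_j$ into at most $6\kappa$ pieces. The markup $m(d_j)$ exceeds $64$ only if some open piece has more than $\kappa$ refusals. Summing over pieces and lists with \eqref{eq:list} gives
\begin{equation}\label{eq:128}
\E\,m(d_j)\le64+6\kappa\,8^\kappa\,64^{1-\kappa}\le128 .
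\end{equation}

\emph{2) A valuable plan.} Given $\tilde v$, take the $\kappa K$ most valuable schedules of $(S_i)$. They carry at least $1/12$ of its value. Keep a nonempty session $S_i$ from these schedules if $i$ is a bidder and $S_i$ lies in a usable window. This defines $A\in\mathcal A$.

Each EV is a bidder with probability at least $1/2$. A session crosses at most one of the possible cuts, so independently it lies in a window with probability at least $1/2$. By part 1, it is kept with probability at least $\frac14\cdot\frac{11}{12}\ge\frac15$. Thus $A$ has expected value at least $\OPT/60$.

\emph{3) Its potential.} A pool $P$ of group $g$ has
\[
n_P(A)\le2L\binom{\kappa K}{k_g}\le2L\Big(\frac{e\kappa K}{k_g}\Big)^{k_g}.
\]
Hence $H_{n_P(A)}/k_g\le\omega_g$, where
\[
\omega_g=\frac{\ln(2eL)}{k_g}+\ln\frac{e\kappa K}{k_g}.
\]
We have $k_1=1$ and $k_g\ge(g-1)\kappa$. Together with $\sum_{h=1}^K\ln(eK/h)\le2K$, this gives
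\[
\sum_g\omega_g\le\ln(2eL)\Big(1+\frac{\ln(eN)}\kappa\Big)+\ln(eN)+2K .
\]

A holder is in group $g$ with probability $3\kappa/N$, and her reservation meets at most two windows. By \eqref{eq:128}, the pools of group $g$ have expected total cost at most $768\kappa\mu/N$. So
\begin{align*}
\E\Phi(A)\le\frac{768\mu}N\Big[&\ln(2eL)\big(\kappa+\ln(eN)\big)\\
&+\kappa\ln(eN)+2\kappa K\Big].
\end{align*}
Now $\kappa=O(\ln\ln L+\ln N)$ and $\kappa K\le N$. Also, $\ln(N/\ln L)\le N/\ln L$ gives $\ln L\ln N\le\ln L\ln\ln L+N$. So the bracket is $O(N+\ln L\ln\ln L)$.

By \eqref{eq:plan}, $\OPT\le60(\SW+\E\Phi(A))$. Since $\mu\le\SW$, the result follows. \qed

\subsection{Proof of Theorem \ref{thm} and Corollary \ref{cor}}
For the lower bound in (a), take $\lambda$ and $r$ from Example~\ref{ex:tree} and note that $\lambda\le9\ln L$. If $r\le1$, then $(L/\ln L)^\alpha\le18$, and the claimed bound is below $1$. If $r\ge2$, then $r\ge\frac12(L/\lambda)^\alpha\ge\frac1{18}(L/\ln L)^\alpha$, and Proposition~\ref{prop:tree} applies.

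For the upper bound in (a), choose between flat and escalating offers with probabilities proportional to the two coefficients in Proposition~\ref{prop:few}. Part (b) follows from Proposition~\ref{prop:one} and part (a). Part (c) follows from Propositions~\ref{prop:public} and~\ref{prop:many}. Proposition~\ref{prop:general} gives admissibility and the bound on realized welfare.

For the corollary, first suppose $N<6\kappa$. Since $\kappa=O(\ln\ln L+\ln N)$, this forces $N=O(\ln\ln L)$. Part (a) gives $\rho=O(N^3\hat\rho)$, and the lower bounds in (a) and (c) give $\rho=\Omega(\hat\rho/(N^2(\ln L)^\alpha))$.

If instead $N\ge6\kappa$, then $2^N-1\ge\log_2L$, so $1\le L^\alpha\le2$. Both estimates then follow from (c) and $\rho\ge1$. \qed

\end{document}
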